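\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,bbm,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Convexity of Gaussian orthant probabilities]{A convexity theorem for Gaussian orthant probabilities.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
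We prove that the logarithm of the Gaussian distribution function, after a Legendre transform in the thresholds, is a convex function of the covariance matrix. The same holds when the indicator of the orthant is replaced by $(1-\sum_i \e^{\beta x_i})_+$. Royen's correlation inequality and the simplex mean width inequality follow in a few lines. We also obtain a new comparison theorem: averaging a covariance over permutations that preserve the orbits of its symmetry group increases the maximum in the stochastic order and decreases the partition function in the convex order. This proves a conjecture of Gu\'edon and Souli for vectors with a transitive symmetry group. The convexity is a Hodge--Riemann relation of degree two, and we show that the distribution function of a non-degenerate Gaussian vector satisfies the Hodge--Riemann signature bounds in every degree.
\end{abstract}

\maketitle

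\section{Introduction}
The inequalities of Slepian \cite{Slepian}, Fernique--Sudakov \cite{Fernique}, Kahane \cite{Kahane} and Chevet \cite{Chevet}, as well as the extension of the last one by Gu\'edon and Souli \cite{GS}, come from the sign of a first derivative along a segment of covariance matrices. The sign is visible because the covariances, or the canonical distances, are ordered entry by entry. Several central problems on Gaussian vectors offer no such order. The Gaussian correlation inequality and the extremality of the regular simplex are two examples, and each remained open for decades.

In this article we study the second derivative. We show that for orthant probabilities, and for their analogue at positive temperature, it has a sign along \emph{every} segment of covariance matrices, provided the mean is allowed to move. In the second part of the article we deduce comparison inequalities from this convexity, and we relate it to the Hodge--Riemann relations for polytopes.

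\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\1=(1,\dots,1)$ and $J=\1\1^T$. Inequalities between vectors are coordinatewise, $\preceq$ is the order of symmetric matrices, and $\|\cdot\|$ is the Hilbert--Schmidt norm. The cone of positive semidefinite $n\times n$ matrices is $\mathcal S_n^+$, and $X_\Sigma$ is a centered Gaussian vector with covariance $\Sigma\in\mathcal S_n^+$. For a centered Gaussian vector $X$ we set $\sigma^X_{ij}=\E X_iX_j$, $\Sigma_X=(\sigma_{ij}^X)$ and $\d_X(i,j)^2=\E(X_i-X_j)^2$. We call $X$ \emph{homogeneous} if its law is invariant under a transitive group of permutations of $[n]$. The standard Gaussian vector is $G$. For $n\ge2$, the vector $S$ of the regular simplex has unit variances and correlations $-1/(n-1)$.

For $0<\beta<\infty$ and $x\in\R^n$, let
\[
Z_\beta(x)=\sum_{i=1}^n\e^{\beta x_i},\qquad f_\beta=\frac1\beta\log Z_\beta,\qquad h_\beta=(1-Z_\beta)_+ .
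\]
As $\beta\to\infty$, $f_\beta$ tends to $f_\infty(x)=\max_ix_i$ and $h_\beta$ increases to the indicator $h_\infty$ of the orthant $\{f_\infty<0\}$. For $\beta\in(0,\infty]$, $z\in\R^n$ and $a\in(0,\infty)^n$, we define
\[
F_\beta(z,\Sigma)=\E\,h_\beta(z+X_\Sigma),\qquad
W_\beta(a,\Sigma)=\sup_{z\in\R^n}\big\{\la a,z\ra+\log F_\beta(z,\Sigma)\big\}.
\]
For any function $h$ we put $h^a(x)=\e^{\la a,x\ra}h(x)$. A Gaussian change of measure gives
\begin{equation}\label{eq:tilt}
\begin{gathered}
W_\beta(a,\Sigma)=\tfrac12\la\Sigma a,a\ra+\log\Lambda_\beta(a,\Sigma),\\
\text{where}\quad\Lambda_\beta(a,\Sigma)=\sup_{z\in\R^n}\E\,h_\beta^a(z+X_\Sigma).
\end{gathered}
\end{equation}
In particular $W_\beta$ is finite. Finally, $\cP_k$ is the space of differential operators on $\R^n$ with constant real coefficients and order at most $k$.

\subsection{Main results and organization of the paper}
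We first recall two theorems which lie beyond the entrywise comparison of covariances. The first is the Gaussian correlation inequality, proved by \v Sid\'ak \cite{Sidak} for $k=1$ and by Royen in general.

\begin{theorem}\cite{Royen}\label{thm:royen}
For every centered Gaussian vector $X$ in $\R^n$, every $k<n$ and all $t_1,\dots,t_n\ge0$,
\[
\P(|X_i|\le t_i,\ i\le n)\ge\P(|X_i|\le t_i,\ i\le k)\,\P(|X_i|\le t_i,\ i>k).
\]
\end{theorem}

Nakamura and Tsuji \cite{NT} extended it from symmetric convex sets to convex sets with Gaussian barycenter at the origin. Using an inequality of this centered type, Mulgund proved the following result, which implies the simplex mean width conjecture (see \cite{KLZ} and \cite[Conjecture 1.6]{GS}).

\begin{theorem}\cite{Mul1}\label{thm:mulgund}
If $X$ is a centered Gaussian vector in $\R^n$ with unit variances and $\Sigma_X\succeq J/n$, then $\P(\max_iX_i\le t)\ge\P(\max_iG_i\le t)$ for all $t\in\R$.
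\end{theorem}

He later showed that $\max_iS_i$ stochastically dominates $\max_iX_i$ for every centered Gaussian $X$ with unit variances \cite{Mul2}. The closest second-order result that we know comes from spin glasses. Chen, Ho and Issa \cite[Proposition 5.5 and Remark 5.6]{CHI} prove that $\E f_\beta(X_\Sigma)$ is concave in $\Sigma$ among covariances invariant under a given transitive group.

Our main result needs no symmetry, and it concerns probabilities rather than the expected maximum. It implies Theorems \ref{thm:royen} and \ref{thm:mulgund}, as well as the concavity just mentioned.

\begin{theorem}\label{thm:main}
For every $\beta\in(0,\infty]$ and $a\in(0,\infty)^n$, the function $\Sigma\mapsto W_\beta(a,\Sigma)$ is convex on $\mathcal S_n^+$. In particular,
\[
\Sigma\longmapsto\sup_{z\in\R^n}\big\{\log\P(X_\Sigma\le z)-\la a,z\ra\big\}
\]
is convex on $\mathcal S_n^+$.
\end{theorem}

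The supremum over $z$ cannot be removed. Already for $n=1$, the function $s\mapsto\log\P(\sqrt s\,G\le1)$ is decreasing and has derivative $0$ at $s=0$, so it is not convex.

By \eqref{eq:tilt}, the case $\beta=\infty$ can be read as follows. If $E$ has independent exponential coordinates with parameters $a_i$ and is independent of $X_\Sigma$, then the supremum of the density of $E+X_\Sigma$ is log-convex in $\Sigma$. When all $a_i\to\infty$, this becomes the concavity of $\log\det$. The theorem also has a dual form.

\begin{corollary}\label{cor:dual}
Let $X,Y$ be independent centered Gaussian vectors in $\R^n$ with positive definite covariances, and let $\lambda\in(0,1)$. Every $z\in\R^n$ can be written as $z=(1-\lambda)x+\lambda y$ in such a way that
\[
\P\big(\sqrt{1-\lambda}\,X+\sqrt\lambda\,Y\le z\big)\le\P(X\le x)^{1-\lambda}\,\P(Y\le y)^{\lambda}.
\]
\end{corollary}

This goes in the direction opposite to Pr\'ekopa's theorem \cite{Prekopa}, and to the Brunn--Minkowski inequalities with different covariances of \cite{MNT}.

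Theorem \ref{thm:main} is proved in Section \ref{sec:proof}. We express the Hessian in $\Sigma$ as a Schur complement, show that it solves an equation of Riccati type under the heat flow, and check its sign at $\Sigma=0$. Its main consequence is a comparison theorem in which the entrywise order is replaced by an averaging.

\begin{theorem}\label{thm:comparison}
Let $X$ be a centered Gaussian vector in $\R^n$, let $\mu\in\R^n$, and let $\cG$ be a group of permutations of $[n]$ which leaves $\mu$ and the law of $X$ invariant. Let $\pi$ be any random permutation of $[n]$ which maps each orbit of $\cG$ onto itself, and let $Y$ be a centered Gaussian vector with
\[
\sigma^Y_{ij}=\E_\pi\,\sigma^X_{\pi(i)\pi(j)} .
\]
Then, for all $t\in\R$,
\[
\P\Big(\max_{1\le i\le n}(Y_i+\mu_i)\le t\Big)\le\P\Big(\max_{1\le i\le n}(X_i+\mu_i)\le t\Big),
\]
and for every $\beta\in(0,\infty)$ and every convex $\Psi:\R\to\R$,
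\[
\E\,\Psi\big(Z_\beta(Y+\mu)\big)\le\E\,\Psi\big(Z_\beta(X+\mu)\big).
\]
\end{theorem}

Here are two examples. In the first the orbits have two points, and in the second there is a single orbit.

\begin{corollary}\label{cor:examples}
\begin{enumerate}[(a)]
\item Let $\varepsilon$ be any random vector in $\{-1,1\}^n$, and let $X,Y$ be centered Gaussian vectors with $\sigma^Y_{ij}=\sigma^X_{ij}\,\E\varepsilon_i\varepsilon_j$. Then, for all $t_1,\dots,t_n\ge0$,
\[
\P(|Y_i|\le t_i,\ i\le n)\le\P(|X_i|\le t_i,\ i\le n).
\]
\item Let $(g_{ij})_{1\le i<j\le N}$ be independent standard Gaussian variables, let $s_{ij}$ be real numbers, and let $s\ge0$ be their quadratic mean. Then
\[
\max_{x\in\{-1,1\}^N}\sum_{i<j}s_{ij}g_{ij}x_ix_j
\]
is stochastically dominated by $s\max_{x\in\{-1,1\}^N}\sum_{i<j}g_{ij}x_ix_j$.
\end{enumerate}
\end{corollary}

Theorem \ref{thm:royen} is the case of (a) in which $\varepsilon$ equals $1$ on the first block and one fair sign on the second. Part (b) says that, among centered independent Gaussian pair couplings with a given total variance, those of the Sherrington--Kirkpatrick model give the stochastically largest maximum. The comparison of the expectations already follows from \cite{CHI}.

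For homogeneous vectors there is also a statement with no Legendre transform.

\begin{corollary}\label{cor:negative}
Let $\cG$ be a transitive group of permutations of $[n]$. For all $m>0$ and $\beta\in(0,\infty]$, the function $\Sigma\mapsto\log\E\,\e^{-mf_\beta(X_\Sigma)}$ is convex on the $\cG$-invariant matrices of $\mathcal S_n^+$.
\end{corollary}

Dividing by $m$ and letting $m\to0$ gives back the concavity of $\E f_\beta(X_\Sigma)$.

We now turn to Chevet's functional, in the form introduced in \cite{GS}:
\[
\mathcal C_\beta(X)=\E\Big[\Big(\mathrm P_{H_X^\perp}\big(f_\beta(X)\big)+\frac1\beta\Big)^2\Big].
\]
Here $\mathrm P_{H_X^\perp}$ is the projection in $L^2$ onto the orthogonal complement of $H_X=\mathrm{span}(X_1,\dots,X_n)$. Gu\'edon and Souli conjecture that $\mathcal C_\beta(X)\le\mathcal C_\beta(S)$ whenever $X$ has unit variances \cite[Conjecture 1.7]{GS}. They prove it when $\Sigma_X$ is block diagonal with blocks of size two.

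\begin{corollary}\label{cor:chevet}
Let $n\ge2$ and let $X$ be a homogeneous centered Gaussian vector in $\R^n$ with unit variances. Then $\mathcal C_\beta(X)\le\mathcal C_\beta(S)$ for all $\beta\in(0,\infty]$. The same bound holds for every centered Gaussian vector $X'$ in $\R^n$ with $\d_{X'}\le\d_X$.
\end{corollary}

This contains their block diagonal case, for which one takes for $X$ the vector with coordinates $\pm G_i$. We do not prove their conjecture for arbitrary covariances. Theorem \ref{thm:comparison} and the four corollaries are proved in Section \ref{sec:applications}, where we also recover Theorem \ref{thm:mulgund} and the Nakamura--Tsuji inequality for polyhedra.

Our last result explains where the convexity comes from. Let $d_j=\binom{n+j-1}{j}$, so that $\dim\cP_k=d_0+\dots+d_k$.

\begin{theorem}\label{thm:hodge}
Let $\Sigma$ be positive definite and $\Phi_\Sigma(z)=\P(X_\Sigma\le z)$. For every $z\in\R^n$ and $k\ge0$, the quadratic form $D\mapsto(D^2\Phi_\Sigma)(z)$ on $\cP_k$ has at most $\sum_{j\le k,\ j\text{ even}}d_j$ positive eigenvalues and at most $\sum_{j\le k,\ j\text{ odd}}d_j$ negative eigenvalues.
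\end{theorem}

The two bounds determine the signature whenever the form is non-degenerate. The case $k=1$ is the log-concavity of $\Phi_\Sigma$, and the case $k=2$ is the infinitesimal form of Theorem \ref{thm:main} for $\beta=\infty$. In this sense the Gaussian correlation inequality belongs to the degree that follows Pr\'ekopa's theorem. We deduce Theorem \ref{thm:hodge} in Section \ref{sec:hodge} from the Hodge--Riemann relations of McMullen \cite{McMullen} and Timorin \cite{Timorin}. Sections \ref{sec:proof} and \ref{sec:applications} do not depend on it.

\section{The convexity theorem via an evolution formula}\label{sec:proof}

\subsection{An expression of the second derivative.}
Let $h=\e^{-u}$ be a smooth positive function on $\R^n$. Fix a point $z$ at which $M=\nabla^2u(z)$ is positive definite, and consider on $\cP_2$ the symmetric bilinear form
\[
Q(D,D')=(DD'h)(z).
\]
For $v\in\R^n$, let $\delta_v=\partial_v+\partial_vu(z)$. Since $z$ is fixed, $\delta_v\in\cP_1$. With all functions evaluated at $z$, one has
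\begin{equation}\label{eq:Q1}
Q(1,1)=h,\qquad Q(1,\delta_v)=0,\qquad Q(\delta_v,\delta_w)=-h\,\la Mv,w\ra .
\end{equation}
Thus $Q$ is non-degenerate on $\cP_1$, where it has exactly $n$ negative eigenvalues.

For an $n\times n$ matrix $U$, not necessarily symmetric, let $\Delta_U=\sum_{i,j}U_{ij}\partial_i\partial_j$. Let $D_U$ be the unique element of $\Delta_U+\cP_1$ which is $Q$-orthogonal to $\cP_1$. We define a symmetric bilinear form $K$, and a symmetric matrix $K_U$ depending linearly on $U$, by
\[
K(U,U')=\frac{Q(D_U,D_{U'})}{h(z)}=\tr(K_UU').
\]
Since $\cP_2$ is the $Q$-orthogonal sum of $\cP_1$ and of the space of the $D_U$,
\begin{equation}\label{eq:index}
K\ge0\iff Q\text{ has at most $n$ negative eigenvalues on }\cP_2 .
\end{equation}
We say that $h$ \emph{satisfies} (HR) if this holds at every point.

\begin{lemma}\label{lem:K}
If $A$ and $A'$ are the symmetric parts of $U$ and $U'$, then
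\[
K(U,U')=2\tr(AMA'M)-\Delta_U\Delta_{U'}u+\la M^{-1}\nabla\Delta_Uu,\nabla\Delta_{U'}u\ra .
\]
\end{lemma}

\begin{proof}
Let $T=\sum_{i,j}A_{ij}\delta_{e_i}\delta_{e_j}$. Applying a product of operators $\delta_v$ to $h$ at $z$ amounts to applying the product of the $\partial_v$ to $x\mapsto h(z+x)\e^{\la\nabla u(z),x\ra}$ at $0$. Hence
\begin{gather*}
Q(T,1)=-h\tr(AM),\qquad Q(T,\delta_v)=-h\,\partial_v\Delta_Au,\\
Q(T,T)=h\big(\tr(AM)^2+2\tr(AMAM)-\Delta_A^2u\big).
\end{gather*}
By \eqref{eq:Q1}, $D_U=T+\tr(AM)-\delta_w$ with $w=M^{-1}\nabla\Delta_Au$. Computing $Q(D_U,D_U)=Q(D_U,T)$ gives the formula for $U'=U$, and we conclude by polarization.
\end{proof}

We call $h=\e^{-u}$ \emph{admissible} if it is smooth, positive and bounded, all derivatives of $u$ of order at least one are bounded, $M=\nabla^2u$ is positive definite everywhere, and there is a constant $C$ such that, at every point,
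\begin{equation}\label{eq:adm}
|\la(\partial^\gamma M)\xi,\xi\ra|\le C\la M\xi,\xi\ra\qquad\text{for }\xi\in\R^n,\ |\gamma|\le2 .
\end{equation}
Equivalently, the matrices $M^{-1/2}(\partial^\gamma M)M^{-1/2}$ are bounded. Below, the value of $C$ may change from line to line.

\begin{lemma}\label{lem:adm}
If $h$ is admissible and $\Sigma\in\mathcal S_n^+$, then the functions
\[
H(z,t)=\E\,h(z+\sqrt t\,X_\Sigma),\qquad t\in[0,1],
\]
are admissible, with constants independent of $t$.
\end{lemma}

\begin{proof}
Write $h=\e^{-u_0}$, $M_0=\nabla^2u_0$, $H=\e^{-u}$, $M=\nabla^2u$ and $B=(t\Sigma)^{1/2}$. Let $\nu$ be the probability measure with density proportional to $h(z+Bx)\e^{-|x|^2/2}$. The derivatives of $u_0$ below are evaluated at $z+Bx$. Repeated differentiation gives
\begin{equation}\label{eq:cumulant}
\partial_{v_1}\cdots\partial_{v_k}u=\sum_{\{I_1,\dots,I_r\}}(-1)^{r-1}\kappa_\nu(\partial_{I_1}u_0,\dots,\partial_{I_r}u_0),
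\end{equation}
where the sum runs over the partitions of $[k]$, $\partial_I=\prod_{i\in I}\partial_{v_i}$, and $\kappa_\nu$ is the joint cumulant under $\nu$. In particular the derivatives of $u$ are bounded.

Fix $\xi\ne0$ and let $q=\E_\nu\la M_0\xi,\xi\ra>0$. Then $\la M\xi,\xi\ra=q-\Var_\nu(\partial_\xi u_0)$. Choose $c$ such that $BM_0B\preceq c\,\Id$ everywhere, for all $t\le1$. The Brascamp--Lieb inequality \cite[Theorem 4.1]{BL} bounds the variance of $\psi$ under a density $\e^{-V}$ with $\nabla^2V\succ0$ by the mean of $\la(\nabla^2V)^{-1}\nabla\psi,\nabla\psi\ra$. Here it yields
\[
\Var_\nu(\partial_\xi u_0)\le\E_\nu\la(\Id+BM_0B)^{-1}BM_0\xi,BM_0\xi\ra\le\frac{c}{1+c}\,q .
\]
So $\la M\xi,\xi\ra\ge q/(1+c)$. It remains to bound \eqref{eq:cumulant} by $Cq$ when $k\le4$, $v_1=v_2=\xi$, and the other $v_i$ are coordinate vectors.

If $1$ and $2$ lie in the same block, the corresponding variable has $L^1(\nu)$ norm at most $Cq$ by \eqref{eq:adm}, and the other variables are bounded. If they lie in different blocks, we have two variables of the form $\partial^\gamma\partial_\xi u_0$, and each has variance at most $Cq$. For $\gamma=0$ this was shown above. For $\gamma\ne0$, the variable is of the form $\la(\partial^{\gamma'}M_0)e_j,\xi\ra$, whose absolute value is at most $C\la M_0\xi,\xi\ra^{1/2}$ by \eqref{eq:adm}. A cumulant of order at least two is unchanged when its arguments are centered, so the Cauchy--Schwarz inequality finishes the proof.
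\end{proof}

\subsection{The evolution formula.}
We keep the notation of Lemma \ref{lem:adm}. The objects $u$, $M$, $Q$, $D_U$ and $K$ now refer to the function $H(\cdot,t)$ at the point $z$. They are smooth in $(z,t)\in\R^n\times[0,1]$.

\begin{proposition}\label{prop:evolution}
For every fixed matrix $U$,
\[
\Big(\partial_t-\frac12\Delta_\Sigma\Big)\big(H\,K(U,U)\big)=-H\tr\big(K_UM^{-1}K_U\Sigma\big).
\]
\end{proposition}

\begin{proof}
Recall that $HK(U,U)=Q(D_U,D_U)$. The principal part of $D_U$ does not depend on $(z,t)$. So the derivatives of $D_U$ with respect to these parameters belong to $\cP_1$ and are $Q$-orthogonal to $D_U$. Therefore
\[
\partial_t\big(Q(D_U,D_U)\big)=(\partial_tQ)(D_U,D_U).
\]
Fix $c\in\R^n$, and denote by a prime the derivative with respect to $z$ in the direction $c$. For the same reason $(Q(D_U,D_U))'=Q'(D_U,D_U)$, and so
\begin{equation}\label{eq:second}
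\big(Q(D_U,D_U)\big)''=Q''(D_U,D_U)+2Q'(D_U,D_U').
\end{equation}
For $T\in\cP_1$ we have $Q'(D_U,T)=Q(D_U,\partial_cT)$. Since $\partial_c\delta_v\in\Delta_{vc^T}+\cP_1$, it follows that
\[
Q'(D_U,1)=0,\qquad Q'(D_U,\delta_v)=H\la K_Uc,v\ra .
\]
Differentiating $Q(D_U,T)=0$ for a fixed $T\in\cP_1$ gives $Q(D_U',T)=-Q'(D_U,T)$. By \eqref{eq:Q1}, $D_U'=\delta_w$ with $w=M^{-1}K_Uc$. The last term of \eqref{eq:second} is thus $2H\la K_Uc,M^{-1}K_Uc\ra$. Write $\Sigma=\sum_rc_rc_r^T$ and sum over $r$. The result follows, because $H$, and hence $Q$, is annihilated by $\partial_t-\frac12\Delta_\Sigma$.
\end{proof}

The right-hand side is non-positive, which is the unfavorable sign. However, it is quadratic in $K_U$, so it can be cancelled by moving $U$. The next proof is a stochastic version of the idea behind Hamilton's maximum principle for tensors \cite{Hamilton}.

\begin{proposition}\label{prop:propagation}
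If $h$ is admissible and satisfies {\rm(HR)}, then so does $z\mapsto\E\,h(z+X_\Sigma)$, for every $\Sigma\in\mathcal S_n^+$.
\end{proposition}

\begin{proof}
We first bound $K$. One has
\[
\nabla\Delta_Uu=\sum_j(\partial_jM)Ue_j,\qquad
\Delta_U\Delta_{U'}u=\sum_{j,k}\la(\partial_j\partial_kM)Ue_j,U'e_k\ra .
\]
Moreover, the symmetric part $A$ of $U$ satisfies $\|M^{1/2}AM^{1/2}\|\le C\|M^{1/2}U\|$. Lemmas \ref{lem:K} and \ref{lem:adm} therefore give, uniformly in $(z,t)$,
\begin{equation}\label{eq:boundK}
|K(U,U')|\le C\|M^{1/2}U\|\,\|M^{1/2}U'\| .
\end{equation}
Taking $U'=M^{-1}K_U$, we obtain
\begin{equation}\label{eq:boundKU}
\|M^{-1/2}K_U\|\le C\|M^{1/2}U\| .
\end{equation}

Fix $z$ and a matrix $U_0$. Let $(z_s)_{0\le s\le1}$ be a Brownian motion with covariance $\Sigma$ started at $z$, and evaluate $H$, $M$ and $K$ at $(z_s,1-s)$. Define $U_s$ by
\[
\frac{\d U_s}{\d s}=-\frac12M^{-1}K_{U_s}\Sigma .
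\]
This is a linear equation with continuous adapted coefficients, so it has an adapted solution on $[0,1]$. It is chosen so that
\[
2K\Big(U_s,\frac{\d U_s}{\d s}\Big)=-\tr(K_{U_s}M^{-1}K_{U_s}\Sigma).
\]
By It\^o's formula and Proposition \ref{prop:evolution}, $\mathcal K_s=HK(U_s,U_s)$ is a continuous local martingale.

Let $\mathcal N_s=\tr(U_s^TMU_s)$, so that $|\mathcal K_s|\le C\mathcal N_s$ by \eqref{eq:boundK}. From $2\partial_tu=\Delta_\Sigma u-\la\Sigma\nabla u,\nabla u\ra$ we get
\[
\tfrac12\Delta_\Sigma M-\partial_tM=M\Sigma M+\sum_j(\Sigma\nabla u)_j\,\partial_jM .
\]
By Lemma \ref{lem:adm} and \eqref{eq:boundKU}, the drift and the diffusion coefficients of $\mathcal N_s$ are bounded in absolute value by $C\mathcal N_s$. Localization and Gronwall's lemma give $\E\,\mathcal N_\tau^2\le C\mathcal N_0^2$ for every stopping time $\tau\le1$. Hence $\mathcal K$ is a true martingale. At time $s=1$ the function $H(\cdot,1-s)$ is $h$, so $\mathcal K_1\ge0$. We conclude that $\mathcal K_0=\E\,\mathcal K_1\ge0$.
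\end{proof}

\subsection{A smooth approximation of $h_1$.}
Let $f=f_1$. For an integer $L\ge2$, define
\[
\rho(s)=\frac{\e^s}{1+\e^{Ls}},\qquad
\eta_L(s)=\int_s^\infty\rho(r)\,\d r=\int_{\e^s}^\infty\frac{\d y}{1+y^L}.
\]
As $L\to\infty$, $\eta_L(s)$ tends to $(1-\e^s)_+$, and so $\eta_L\circ f$ tends to $h_1$.

\begin{lemma}\label{lem:initial}
The function $h=\eta_L\circ f$ is admissible and satisfies {\rm(HR)}.
\end{lemma}

\begin{proof}
Write $\eta=\eta_L=\e^{-\chi}$ and $p=\nabla f$, which is a probability vector with positive entries.

\emph{Admissibility.} Since $(\log\rho)''<0$, the function
\[
\frac1{\chi'(s)}=\int_0^\infty\frac{\rho(s+r)}{\rho(s)}\,\d r
\]
has a negative derivative. Thus $\chi'>0$ and $\chi''>0$. Near $-\infty$, $\chi$ is a convergent power series in $\e^s$ with a positive linear coefficient. Near $+\infty$, $\chi(s)-(L-1)s$ is a convergent power series in $\e^{-Ls}$ with linear coefficient $(L-1)/(2L-1)$. It follows that, on $\R$,
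\[
\chi'\le C,\qquad\chi''\le C\chi',\qquad|\chi^{(k)}|\le C_k\chi''\quad(k\ge2).
\]
In particular the derivatives of $u=\chi\circ f$ are bounded. Its Hessian satisfies
\[
\la M\xi,\xi\ra=\chi'(f)\,v+\chi''(f)\la p,\xi\ra^2,\qquad v=\sum_{i<j}p_ip_j(\xi_i-\xi_j)^2,
\]
so it is positive definite. From $|\partial^\gamma p_i|\le Cp_i$ we get $|\partial^\gamma v|\le Cv$. Since $v$ is the variance of $\xi$ under $p$, we also get, for $\gamma\ne0$,
\[
|\partial^\gamma\la p,\xi\ra|=\Big|\sum_i(\partial^\gamma p_i)(\xi_i-\la p,\xi\ra)\Big|\le C\sqrt v .
\]
The Leibniz rule now gives \eqref{eq:adm}.

\emph{Diagonalization of $Q$.} Fix $z$ and let $p=p(z)$. Complete $\1$ to an orthonormal basis $\1,\zeta_1,\dots,\zeta_{n-1}$ of $L^2([n],p)$, and view $\zeta=(\zeta_1,\dots,\zeta_{n-1})$ as a random vector on $([n],p)$. In the coordinates $x=z+s\1+\sum_jy_j\zeta_j$,
\[
f(x)=f(z)+s+\phi(y),\qquad\phi(y)=\log\E_p\,\e^{\la y,\zeta\ra},
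\]
with $\phi(0)=0$, $\nabla\phi(0)=0$ and $\nabla^2\phi(0)=\Id$. Let $A$ be a symmetric matrix of size $n-1$, let $\Delta_A$ act on $y$, and put
\[
b=\nabla\Delta_A\phi(0)=\E_p\big[\la A\zeta,\zeta\ra\zeta\big].
\]
Parseval's identity gives $\E_p\la A\zeta,\zeta\ra^2=(\tr A)^2+|b|^2$. By the formula for the fourth cumulant, $\Delta_A^2\phi(0)=|b|^2-2\|A\|^2$. Hence, at $y=0$,
\begin{gather*}
\partial_{y_j}h=0,\qquad\partial_{y_j}\partial_{y_k}h=\1_{\{j=k\}}\eta',\qquad\partial_{y_j}\Delta_Ah=b_j\eta',\\
\Delta_A^2h=(|b|^2-2\|A\|^2)\eta'+\big((\tr A)^2+2\|A\|^2\big)\eta''.
\end{gather*}
Every $D\in\cP_2$ is of the form $D=P(\partial_s)+\sum_jP_j(\partial_s)\partial_{y_j}+\Delta_A$, with $\deg P\le2$ and $\deg P_j\le1$. Expanding the square, we find
\begin{equation}\label{eq:squares}
\begin{split}
Q(D,D)={}&\big(P(\partial_s)+(\tr A)\partial_s\big)^2\eta+\sum_{j=1}^{n-1}\big(P_j(\partial_s)+b_j\big)^2\eta'\\
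&+2\|A\|^2(\eta''-\eta'),
\end{split}
\end{equation}
where the right-hand side is evaluated at $f(z)$.

\emph{The signs.} The last term is non-negative, because $\eta''-\eta'=\rho-\rho'>0$. Each of the $n-1$ middle terms is a form in two variables with determinant $\rho\rho''-\rho'^2<0$, so it has one negative eigenvalue.

The first term is a form in three variables with matrix $(\eta^{(i+j)})_{0\le i,j\le2}$. Its first two leading minors are $\eta>0$ and $-\eta^2\chi''<0$. For the third, note that
\[
\eta(x-y)=\int_\R\1_{\{x\le r\}}\,\rho(r-y)\,\d r .
\]
The kernel $\1_{\{x\le r\}}$ is totally non-negative. So is $\rho(r-y)$, since it is the Cauchy kernel $1/(\e^{Lr}+\e^{Ly})$ multiplied by $\e^r\e^{(L-1)y}$. By the composition formula \cite{Karlin}, $\det(\eta(x_i-y_j))\ge0$ for all increasing triples $(x_i)$ and $(y_j)$. Dividing by the two Vandermonde determinants and letting each triple coalesce, we obtain $\det((-1)^j\eta^{(i+j)})\ge0$. So the third leading minor is non-positive, and the first term has exactly one negative eigenvalue.

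Altogether \eqref{eq:squares} has at most $n$ negative eigenvalues, and \eqref{eq:index} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:mainproof}
Let $m=\sum_ia_i$, take $L>m+1$, and set
\[
h=\eta_L\circ f,\qquad F(z,\Sigma)=\E\,h(z+X_\Sigma),\qquad W(\Sigma)=\sup_z\{\la a,z\ra+\log F(z,\Sigma)\}.
\]
Formula \eqref{eq:tilt} holds for this $h$ as well. The function
\[
h^a(x)=\e^{mf(x)}\eta_L(f(x))\,\exp\Big(-\sum_ia_i(f(x)-x_i)\Big)
\]
is continuous and vanishes at infinity. Therefore $W$ is continuous, and the supremum which defines it is attained.

Consider a segment $\Sigma+sA$ in $\mathcal S_n^+$ containing $s=0$ in its interior, and let $z$ be a maximizer for $\Sigma$. Write $D_A=\Delta_A+\partial_v+c$ for the operator associated with $F(\cdot,\Sigma)$ at $z$, and let
\[
\varphi(s)=\e^{cs/2}F(z+sv/2,\Sigma+sA).
\]
The Gaussian interpolation formula says that differentiating $F$ in $\Sigma$ in the direction $A$ amounts to applying $\frac12\Delta_A$. With Lemma \ref{lem:initial} and Proposition \ref{prop:propagation}, it gives
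\[
\varphi'(0)=\tfrac12Q(D_A,1)=0,\qquad\varphi''(0)=\tfrac14Q(D_A,D_A)\ge0 .
\]
By definition,
\[
W(\Sigma+sA)\ge\la a,z+sv/2\ra-cs/2+\log\varphi(s),
\]
with equality at $s=0$. Hence
\[
\liminf_{s\to0}\frac{W(\Sigma+sA)+W(\Sigma-sA)-2W(\Sigma)}{s^2}\ge0 .
\]
This holds at every interior point of every segment, so the continuous function $W$ is convex.

Next, since $\e^{\la a,x\ra}\le\e^{mf(x)}$,
\[
\sup_x|h^a(x)-h_1^a(x)|\le\int_0^\infty y^m\Big|\frac1{1+y^L}-\1_{\{y\le1\}}\Big|\,\d y ,
\]
which tends to $0$ as $L\to\infty$. By \eqref{eq:tilt}, $W$ tends to $W_1(a,\cdot)$, which is thus convex. For finite $\beta$, one has $W_\beta(a,\Sigma)=W_1(a/\beta,\beta^2\Sigma)$. Finally, $W_\beta$ increases to $W_\infty$ as $\beta\to\infty$. The supremum over $z$ is the same for open and closed orthants, which gives the last assertion of the theorem.
\qed

\section{Applications}\label{sec:applications}

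The functions $h_\beta$ are log-concave, so $\log F_\beta(\cdot,\Sigma)$ is concave by Pr\'ekopa's theorem \cite{Prekopa}. If $\Sigma$ is positive definite, it is also smooth and strictly decreasing in each coordinate. In that case, for every $z$, the vector $a=-\nabla\log F_\beta(z,\Sigma)$ belongs to $(0,\infty)^n$ and
\begin{equation}\label{eq:touch}
W_\beta(a,\Sigma)=\la a,z\ra+\log F_\beta(z,\Sigma).
\end{equation}

\subsection{Proof of Theorem \ref{thm:comparison}}
Assume first that $\Sigma_X$ is positive definite, and let $\beta<\infty$. Put $z=\mu-t\1$ and $a=-\nabla\log F_\beta(z,\Sigma_X)$. Both $z$ and $\Sigma_X$ are invariant under $\cG$, so $a$ is constant on the orbits of $\cG$. It is therefore invariant under $\pi$. Since $h_\beta$ is symmetric, $W_\beta(a,\cdot)$ takes the same value at $\Sigma_X$ and at $(\sigma^X_{\pi(i)\pi(j)})$. By Theorem \ref{thm:main} and \eqref{eq:touch},
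\begin{align*}
\la a,z\ra+\log F_\beta(z,\Sigma_Y)&\le W_\beta(a,\Sigma_Y)\\
&\le W_\beta(a,\Sigma_X)=\la a,z\ra+\log F_\beta(z,\Sigma_X).
\end{align*}
Thus $F_\beta(z,\Sigma_Y)\le F_\beta(z,\Sigma_X)$. If $\Sigma_X$ is singular, we add $\epsilon\,\Id$ to both covariances and let $\epsilon\to0$.

Letting $\beta\to\infty$ compares the probabilities that the two maxima are less than $t$. Taking right limits in $t$ gives the first assertion. For finite $\beta$, we have proved that
\[
\E(c-Z_\beta(Y+\mu))_+\le\E(c-Z_\beta(X+\mu))_+\qquad\text{for all }c>0 .
\]
The variances of $X$ are constant on orbits, so they equal those of $Y$, and the two partition functions have the same mean. These two facts characterize the convex order.
\qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:dual}]
Maximize $\P(X\le x)^{1-\lambda}\P(Y\le y)^\lambda$ subject to $(1-\lambda)x+\lambda y=z$. When $(x,y)$ goes to infinity under this constraint, its smallest coordinate tends to $-\infty$, so a maximizer exists. At this point, $\log\P(X\le x)$ and $\log\P(Y\le y)$ have the same gradient $a\in(0,\infty)^n$. Let $\Sigma=(1-\lambda)\Sigma_X+\lambda\Sigma_Y$. By Theorem \ref{thm:main} and \eqref{eq:touch},
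\begin{align*}
\log\P(X_\Sigma\le z)&\le\la a,z\ra+(1-\lambda)W_\infty(a,\Sigma_X)+\lambda W_\infty(a,\Sigma_Y)\\
&=(1-\lambda)\log\P(X\le x)+\lambda\log\P(Y\le y).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
For (a), apply Theorem \ref{thm:comparison} to the vector $(\kappa X_i)$ indexed by $(i,\kappa)\in[n]\times\{-1,1\}$, with $\mu_{i,\kappa}=-t_i$ and $t=0$. The group $\cG$ is generated by $(i,\kappa)\mapsto(i,-\kappa)$, and $\pi(i,\kappa)=(i,\varepsilon_i\kappa)$. The averaged covariance is that of $(\kappa Y_i)$.

For (b), the covariance $\sum_{i<j}s_{ij}^2x_ix_jy_iy_j$ is invariant under the transitive action of $\{-1,1\}^N$ on itself. Let $\pi$ be induced by a uniform permutation of the $N$ sites. Averaging over $\pi$ replaces every $s_{ij}^2$ by $s^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:negative}]
Let $a=(m/n)\1$, let $\Sigma$ be $\cG$-invariant, and put $\psi(s)=\E\,h_\beta^a(s\1+X_\Sigma)$. A log-concave $\cG$-invariant function has the same supremum on $\R\1$ as on $\R^n$. Hence, as $r\to\infty$,
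\[
\sqrt{2\pi r}\,\Lambda_\beta(a,\Sigma+rJ)=\sup_{s_0\in\R}\int_\R\psi(s)\e^{-(s-s_0)^2/2r}\,\d s\longrightarrow\int_\R\psi(s)\,\d s .
\]
By Theorem \ref{thm:main} and \eqref{eq:tilt}, this limit is log-convex in $\Sigma$. By Fubini's theorem, it equals $c\,\E\exp(\la a,X_\Sigma\ra-mf_\beta(X_\Sigma))$, where $c$ depends only on $m$ and $\beta$. Since $\Sigma a=m^{-1}\la\Sigma a,a\ra\1$, a change of measure turns this into
\[
c\,\e^{-\la\Sigma a,a\ra/2}\,\E\,\e^{-mf_\beta(X_\Sigma)} .
\]
The first exponent is linear in $\Sigma$, and the result follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:chevet}]
Since $f_\beta\to f_\infty$ uniformly, we may assume that $\beta<\infty$. By Gaussian integration by parts, as in \cite[Lemma 2.1]{GS}, the projection of $f_\beta(X)$ onto $H_X$ is $\sum_iX_i\,\E\,\partial_if_\beta(X)$. By homogeneity this is $\overline X=\frac1n\sum_iX_i$. With $X^0=X-\overline X\1$, we get
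\[
\mathcal C_\beta(X)=\beta^{-2}\,\E\big(1+\log Z_\beta(X^0)\big)^2 .
\]
The vector $X^0$ is homogeneous, its coordinates sum to zero, and their variance is $r^2=1-\E\,\overline X^2\le1$. The average of its covariance over all permutations is thus the covariance of $rS$.

Both $Z_\beta(X^0)$ and $Z_\beta(rS)$ are at least $n$. The function $y\mapsto(1+\log y)^2$ is concave on $[1,\infty)$ and extends to a concave function on $\R$. Theorem \ref{thm:comparison} gives $\mathcal C_\beta(X)\le\mathcal C_\beta(rS)$. Moreover, $r\mapsto f_\beta(rS)$ is positive and convex, with zero derivative at $0$, so $\mathcal C_\beta(rS)\le\mathcal C_\beta(S)$. The last assertion follows from \cite[Corollary 1.4]{GS}, which states that $\d_{X'}\le\d_X$ implies $\mathcal C_\beta(X')\le\mathcal C_\beta(X)$.
\end{proof}

\subsection{The tangent plane at a block diagonal covariance.}
We now show that Theorem \ref{thm:mulgund} and the centered correlation inequality for polyhedra both come from one tangent plane of $W_\infty$.

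\begin{proposition}\label{prop:tangent}
Let $I_1,\dots,I_r$ be a partition of $[n]$. Denote by $a^{(k)}$ and $\Sigma^{(k)}$ the restrictions of $a\in(0,\infty)^n$ and $\Sigma\in\mathcal S_n^+$ to $I_k$. Then
\[
\Lambda_\infty(a,\Sigma)\ge\prod_{k=1}^r\Lambda_\infty(a^{(k)},\Sigma^{(k)}).
\]
\end{proposition}

\begin{proof}
The right-hand side is $\Lambda_\infty(a,\Sigma')$, where $\Sigma'$ is the block diagonal part of $\Sigma$. Assume that $\Sigma$ is positive definite. As $h_\infty^a$ is integrable, the supremum defining $W_\infty(a,\Sigma')$ is attained at some $z$. The function $F_\infty(\cdot,\Sigma')$ factorizes over the blocks, so $\partial_i\partial_jF_\infty=a_ia_jF_\infty$ at $z$ when $i$ and $j$ lie in different blocks. Put $A=\Sigma-\Sigma'$. The function
\[
s\longmapsto\la a,z\ra+\log F_\infty(z,\Sigma'+sA)
\]
touches the convex function $W_\infty(a,\Sigma'+sA)$ from below at $s=0$, with slope $\frac12\la Aa,a\ra$. Hence $W_\infty(a,\Sigma)\ge W_\infty(a,\Sigma')+\frac12\la Aa,a\ra$, which is the claim by \eqref{eq:tilt}. In the singular case we use
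\[
\Lambda_\infty(a,\Sigma)\ge\Lambda_\infty(a,\Sigma+\epsilon\,\Id)\ge\Lambda_\infty(a,\Sigma'+\epsilon\,\Id)
\]
and let $\epsilon\to0$, by Fatou's lemma and the lower semicontinuity of $h_\infty^a$.
\end{proof}

Let $X=X_\Sigma$ have positive variances. Then $F_\infty(\cdot,\Sigma)$ is continuous, log-concave and non-increasing in each coordinate, so Legendre inversion gives
\begin{equation}\label{eq:inversion}
\log F_\infty(z,\Sigma)=\inf_{a\in(0,\infty)^n}\{W_\infty(a,\Sigma)-\la a,z\ra\}.
\end{equation}

Suppose that each event $E_k=\{X_i+z_i<0,\ i\in I_k\}$ has positive probability and is centered, meaning that $\E[X_i\mid E_k]=0$ for $i\in I_k$. Jensen's inequality gives $\Lambda_\infty(a^{(k)},\Sigma^{(k)})\ge\e^{\la a^{(k)},z^{(k)}\ra}\P(E_k)$. By \eqref{eq:tilt}, Proposition \ref{prop:tangent} and \eqref{eq:inversion}, we get $\P(\bigcap_kE_k)\ge\prod_k\P(E_k)$. This is the inequality of \cite{NT} for polyhedra.

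Suppose instead that $X$ has unit variances and $\Sigma\succeq J/n$. Let $\Phi$ be the standard normal distribution function and $\omega(\alpha)=\sup_t\{\log\Phi(t)-\alpha t\}$. Since $-1<(\log\Phi)''<0$, the function $\omega(\alpha)-\alpha^2/2$ is convex on $(0,\infty)$. With $\bar a=\frac1n\sum_ia_i$ and blocks of size one, Proposition \ref{prop:tangent} yields
\[
W_\infty(a,\Sigma)\ge\frac n2\bar a^2+\sum_{i=1}^n\Big(\omega(a_i)-\frac{a_i^2}2\Big)\ge n\,\omega(\bar a).
\]
By \eqref{eq:inversion} at $z=-t\1$, we obtain $\P(\max_iX_i\le t)\ge\Phi(t)^n$, which is Theorem \ref{thm:mulgund}. This last step is a dual form of the choice of exponential tilts in \cite{Mul1}.

\section{Proof of Theorem \ref{thm:hodge}}\label{sec:hodge}

Let $P\subset\R^N$ be a simple $N$-dimensional polytope with support numbers $b=(b_i)$. Under small parallel displacements of the facets, its volume is a homogeneous polynomial $\mathcal V$ in the support numbers. Let $\mathcal A=\bigoplus_j\mathcal A^j$ be the algebra of constant coefficient differential operators in these variables, modulo those which annihilate $\mathcal V$. Put $\ell=\sum_ib_i\partial_i\in\mathcal A^1$ and $g_j=\dim(\mathcal A^j/\ell\mathcal A^{j-1})$.

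We use the hard Lefschetz theorem and the Hodge--Riemann relations \cite{McMullen,Timorin} in the following form. For $2k\le N$, the quadratic form
\begin{equation}\label{eq:HR}
\alpha\longmapsto\alpha^2\ell^{N-2k}\mathcal V=(N-2k)!\,(\alpha^2\mathcal V)(b)
\end{equation}
on $\mathcal A^k$ has $\sum_{j\le k,\ j\text{ even}}g_j$ positive and $\sum_{j\le k,\ j\text{ odd}}g_j$ negative eigenvalues. We approximate $\Phi_\Sigma$ by volumes of polytopes of large dimension for which $g_j\le d_j$.

\emph{The polytopes.} Choose an $n\times(n+1)$ matrix $B$ with $B\1=0$ and $BB^T=\Sigma$. For a large integer $m$, let $N+1=m(n+1)$. Split the coordinates of $x\in\R^{N+1}$ into $n+1$ groups of size $m$, and let $y(x)\in\R^{n+1}$ be the vector of their sums. Define
\[
P(z,s)=\Big\{x\in[0,\infty)^{N+1}:\ \sum_lx_l=s,\quad By(x)\le\sqrt m\,z\Big\}.
\]
We regard it as a polytope of $\R^N$ by eliminating $x_{N+1}$, and denote its volume by $V(z,s)$.

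\emph{The limit.} Give $x$ independent standard exponential coordinates. Then $y=y(x)$ has independent Gamma coordinates of shape $m$, and
\[
\e^{-s}V(z,s)=\partial_s\,\P\big(By\le\sqrt m\,z,\ \la\1,y\ra\le s\big).
\]
Put $s=m(n+1)+\sqrt m\,r$ and $V_m(z,r)=\sqrt m\,\e^{-s}V(z,s)$. The density of $(y_j-m)/\sqrt m$ converges in $L^1$ to the standard normal density, together with each fixed derivative. The same therefore holds for the density of $(y-m\1)/\sqrt m$ and for its image under the invertible map $w\mapsto(Bw,\la\1,w\ra)$. So each fixed derivative of the distribution function of this image converges uniformly. As $BG$ and $\la\1,G\ra$ are independent, we obtain
\[
V_m(z,r)\longrightarrow\Phi_\Sigma(z)\,\gamma(r)
\]
with all derivatives, where $\gamma$ is the centered normal density of variance $n+1$.

Write $D\in\cP_k$ as the sum $D_0+\dots+D_k$ of its homogeneous parts, and let $\widehat D=\sum_jD_j\,\partial_s^{k-j}$. At $s=m(n+1)$,
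\begin{equation}\label{eq:limit}
\begin{split}
\sqrt m\,\e^{-s}\,\widehat D^2V(z,s)&=\Big(\sum_jD_j\,(1+m^{-1/2}\partial_r)^{k-j}\Big)^2V_m(z,0)\\
&\longrightarrow\gamma(0)\,D^2\Phi_\Sigma(z).
\end{split}
\end{equation}

\emph{The signature.} Keep $s=m(n+1)$. The polytope $P(z,s)$ is a simplex cut by $n$ half-spaces. If $N+1$ of its defining hyperplanes have a common point, then their support numbers satisfy a linear relation. This relation must involve $z$, because the facets of the simplex have no common point and any $N$ of their normals are independent. Take $z$ outside the resulting countable union of hyperplanes of $\R^n$, and take $m$ so large that $V(z,s)>0$ and $N\ge2k$. Then $P(z,s)$ is a simple $N$-dimensional polytope, and its redundant hyperplanes do not meet it.

Apart from those of the $N$ hyperplanes $x_l=0$, $l\le N$, the support numbers form an invertible linear function of $(z,s)$. By the translation invariance of the volume, the derivatives with respect to the first $N$ support numbers are, in $\mathcal A$, linear combinations of the other derivatives. Thus $\mathcal A$ is generated by $\partial_{z_1},\dots,\partial_{z_n},\partial_s$. Since $\ell\ne0$, the algebra $\mathcal A/\ell\mathcal A$ is generated by at most $n$ elements of degree one. Hence $g_j\le d_j$.

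Up to a positive factor, the quadratic form on the left of \eqref{eq:limit} is the pull-back of \eqref{eq:HR} by the linear map $D\mapsto\widehat D\in\mathcal A^k$. It therefore satisfies the two bounds of the theorem. Upper bounds on the numbers of positive and negative eigenvalues are preserved under limits. We let $m\to\infty$, and then reach every $z\in\R^n$ by density.
\qed

\begin{remark}
For $k=2$, Theorem \ref{thm:hodge} gives at most $d_1=n$ negative eigenvalues. This is condition \eqref{eq:index} for $\Phi_\Sigma$, obtained here without the heat flow. The sign used in Section \ref{sub:mainproof} for orthants, and through it Royen's inequality, thus has its source in the Hodge--Riemann relations for a simplex cut by half-spaces.
\end{remark}

\end{document}
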